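\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\us}{u^{\star}}
\newcommand{\Ps}{\Phi^{\star}}
\newcommand{\ep}{\epsilon}

\begin{document}
\begin{center}
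{\Large Necessary Conditions for Optimal Control of Locally Monotone SPDE: Calmness in Place of Exponential Moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove a first order maximum principle for parabolic stochastic partial differential equations (SPDE) with locally monotone drift and Lipschitz noise. No exponential moment of the state is assumed, and the noise need not be small, bounded or nondegenerate. The control set is convex, and either the control acts boundedly or the cost is coercive. The principle holds at every optimal control that is calm with respect to additive forces. Calmness is automatic when an unconstrained control enters the drift additively, through an operator whose range contains the analytic vectors. This gives the optimality system for unconstrained distributed control of the two-dimensional Navier--Stokes equations with quadratic cost, for every viscosity and every differentiable Lipschitz multiplicative noise. An example shows that, in our class of equations, the analytic vectors cannot be replaced by any smaller Gevrey class. In particular, calmness cannot be omitted.
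\end{abstract}

\section{Introduction}
Fix $T>0$, a Gelfand triple $V\subset H\subset V'$ of Hilbert spaces and a Hilbert space $\cO$. We study the controlled equation
\begin{equation}\label{state}
du(t)=F(t,u(t),\Phi(t))\,dt+\Xi(t,u(t),\Phi(t))\,dW(t),\qquad u(0)=u_0\in H.
\end{equation}
Here $W$ is a cylindrical Wiener process and $\Xi$ is Lipschitz. The drift $F$ is parabolic and locally monotone, so that its monotonicity constant $\rho(u)$ may grow with the state (condition {\bf A1} below). The model case is $F=A(t)u+B(u,\Phi)$, which includes the two-dimensional Navier--Stokes equations. Section 2 gives the precise assumptions.

The control $\Phi$ takes values in a convex set and is chosen to minimize the cost (\ref{cost}). The maximum principle asserts that an optimal control satisfies a variational inequality involving a solution of an adjoint backward equation. This approach goes back to Bismut \cite{Bi}, Bensoussan \cite{Be} and Peng \cite{Pe}. In infinite dimension it is well developed for Lipschitz nonlinearities \cite{AH,DuM,FHT}, for dissipative drifts \cite{FO} and for monotone operators with bounded derivative \cite{CFVZ}. In these settings the linearized equation has finite moments.

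Local monotonicity only bounds the linearized equation by a multiple of $\exp(\frac12\int_0^T\rho(u)\,dt)$, which need not be integrable. The closest work to ours is that of Coayla-Teran \cite{CT}, who extended the Navier--Stokes argument of Breckner \cite{Br} to locally monotone equations. The proof there rests on an exponential moment of the state, obtained by assuming that $\sup_u\|\Xi(u)\|_2$ is finite and small \cite[Lemma 5.2]{CT}. Recent papers on boundary control of the Navier--Stokes equations \cite{CC,PNU} also rely on exponential integrability; in \cite{PNU} the noise coefficient decays as the state grows. Another approach changes the problem by stopping the cost at an exit time \cite{BT,TC}.

We replace exponential integrability by calmness. This condition, which comes from Clarke's theory of Lagrange multipliers \cite{Cl}, says that a small additive force cannot lower the optimal cost by more than a multiple of its norm. Besides differentiability and growth conditions, we assume throughout that the control acts boundedly or that the cost is coercive in the control (condition {\bf H2}). The results are as follows.
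\begin{enumerate}
\item[(i)] Every calm optimal control satisfies the maximum principle (Theorem \ref{main}).
\item[(ii)] Suppose that one component of the control is unconstrained and enters the equation only as an additive term in the drift, through an operator whose range contains the analytic vectors of the triple. Then \emph{every} optimal control satisfies the maximum principle, with a unique multiplier and with no further condition on the noise (Theorem \ref{free}). This applies to Navier--Stokes flows with distributed controls of any Sobolev regularity (Corollary \ref{NS}). To our knowledge, it is new there even for $L^2$ controls.
\item[(iii)] Statement (ii) becomes false, for a suitable equation in our class, if the analytic vectors are replaced by any Gevrey class of order less than one (Proposition \ref{counter}).
\end{enumerate}
An exponential moment of the kind used in \cite{CT} also implies calmness (Proposition \ref{expo}), so (i) covers that regime.

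We do not differentiate the map from controls to states. Each variation is accompanied by a feedback force that pulls it back to the optimal trajectory. The feedback is strengthened whenever the energy of that trajectory reaches a new level. Optimality itself makes it very unlikely that a level is crossed quickly, and this gives the stabilized variations moments of all orders. A separation argument then assigns a price to the feedback force. Damping of low modes is an idea of Foias and Prodi \cite{FP}, and Hairer and Mattingly \cite{HM} used a control to compensate the growth of a linearized stochastic flow. Feedbacks with successively larger spectral cutoffs are used for null controllability, for instance in \cite{HLP}. The adjoint equation is solved by transposition, as in \cite{LZ}.

Existence of optimal controls is not discussed here. Statement (ii) does not cover boundary controls or controls supported in a subdomain.

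Section 2 fixes the notation and solves the state equation. Section 3 formulates the control problem and proves the estimates for the feedback. Section 4 treats the adjoint equation, Section 5 proves the maximum principle, and Section 6 contains the two examples.

\section{Notation}
All Hilbert spaces are real and separable. The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V'$ with $V$. The embedding $V\subset H$ is dense and $\|v\|\le\|v\|_V$; it need not be compact. Let $\Lambda\ge1$ be the self-adjoint operator in $H$ with domain $V$ and $\|\Lambda v\|=\|v\|_V$, and let $\Pi_s=\one_{[0,s]}(\Lambda)$. The \emph{analytic vectors} are the elements of $\bigcup_{a>0}D(e^{a\Lambda})$. For $V=H^1$ and $H=L^2$ on a torus, they are the real analytic functions.

The process $W$ is a cylindrical Wiener process on a Hilbert space $U$, and $(\cF_t)$ is its augmented natural filtration. We write $\TT=[0,T]$, and $L_2=L_2(U;H)$ is the space of Hilbert--Schmidt operators, with norm $\|\cdot\|_2$. Processes are progressively measurable and stopping times take values in $\TT$. For a Hilbert space $X$ and $1<r<\infty$, let $\LL^r(X)$ be the space of processes with
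$$\|f\|_{r,X}^r:=\E\Big(\int_0^T\|f\|_X^2\,dt\Big)^{r/2}<\infty .$$
Its dual is $\LL^{r'}(X')$, $r'=r/(r-1)$, up to equivalence of norms \cite{LYZ}. We also set
$$[y]_{\sigma,\tau}^2=\sup_{\sigma\le t\le\tau}\|y(t)\|^2+\int_\sigma^\tau\|y\|_V^2\,dt,\qquad [y]=[y]_{0,T}.$$

We call $y$ an \emph{It\^o process} if $dy=\alpha\,dt+\zeta\,dW$ in $V'$, $y(0)\in H$, and almost surely $y\in L^2(\TT;V)$, $\alpha\in L^2(\TT;V')$ and $\zeta\in L^2(\TT;L_2)$. By \cite{KR}, such a process is continuous in $H$ and satisfies
$$d\|y\|^2=(2\langle\alpha,y\rangle+\|\zeta\|_2^2)\,dt+2(y,\zeta\,dW).$$
Solutions of forward equations are always It\^o processes.

The maps $F:\TT\times\Omega\times V\times\cO\to V'$ and $\Xi:\TT\times\Omega\times H\times\cO\to L_2$ are progressively measurable in $(t,\omega)$ and G\^ateaux differentiable in the pair $(v,\varphi)$. Their partial derivatives are $F_u,F_\Phi,\Xi_u,\Xi_\Phi$. There are $\theta,K,\beta>0$ such that the following hold for all values of the arguments.
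\begin{enumerate}
\item[{\bf A1})] (Local monotonicity) For a continuous function $\rho:V\to[0,\infty)$ with $\rho(w)\le K(1+\|w\|_V^2)(1+\|w\|^\beta)$,
$$2\langle F(t,v,\varphi)-F(t,w,\varphi),v-w\rangle\le-\theta\|v-w\|_V^2+\rho(w)\|v-w\|^2 .$$
\item[{\bf A2})] (Growth) $\|F(t,0,0)\|_{V'}\le K$, the operator norm of $F_\Phi$ is at most $K$, and
$$\|F_u(t,v,\varphi)w\|_{V'}^2\le K(1+\|v\|^\beta)\big(\|w\|_V^2+\|v\|_V^2\|w\|^2\big).$$
\item[{\bf A3})] (Noise) $\|\Xi(t,v,\varphi)\|_2\le K(1+\|v\|)$, and the operator norms of $\Xi_u$ and $\Xi_\Phi$ are at most $K$.
\end{enumerate}
The coefficients considered in \cite{CT} satisfy these conditions when the process in their growth bounds is constant. The letter $C$ denotes deterministic constants that may change from line to line.

\begin{lemma}\label{basic}
Let $dy=\alpha\,dt+\zeta\,dW$ be an It\^o process and let $\sigma\le\tau$ be stopping times. Suppose that, on $[\sigma,\tau]$,
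$$2\langle\alpha,y\rangle\le-\tfrac\theta4\|y\|_V^2+a\|y\|^2+\chi^2,\qquad\|\zeta\|_2\le K\|y\|+\chi,$$
where $a$ is real, $\chi\ge0$, and $a$ and $\chi^2$ have integrable paths. Put $e(t)=\exp(-\frac12\int_\sigma^ta\,ds)$. For $r\ge2$ there is $C=C(r,\theta,K,T)$ such that
$$\E\big([ey]_{\sigma,\tau}^r\,\big|\,\cF_\sigma\big)\le C\|y(\sigma)\|^r+C\,\E\Big(\Big(\int_\sigma^\tau e^2\chi^2dt\Big)^{r/2}\Big|\,\cF_\sigma\Big).$$
\end{lemma}
\begin{proof}
Let $X=\|ey\|^2$. It\^o's formula gives
$$X(t)+\frac\theta4\int_\sigma^t\|ey\|_V^2\,ds\le X(\sigma)+\int_\sigma^t(2K^2X+3e^2\chi^2)\,ds+N(t),$$
where $N$ is a local martingale with $\langle N\rangle_t\le8\sup_{[\sigma,t]}X\int_\sigma^t(K^2X+e^2\chi^2)\,ds$. Restrict to an event of $\cF_\sigma$, stop when $X$ becomes large, take suprema and raise to the power $r/2$. By the Burkholder--Davis--Gundy and Young inequalities, the factor $\sup X$ coming from $N$ is absorbed on the left. Gronwall's lemma and Fatou's lemma finish the proof.
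\end{proof}

We shall need equation (\ref{state}) with an additional force:
\begin{equation}\label{forced}
du=(F(t,u,\Phi)+f)\,dt+\Xi(t,u,\Phi)\,dW,\qquad u(0)=u_0 .
\end{equation}

\begin{theorem}\label{wp}
For $\Phi\in\LL^2(\cO)$ and $f\in\LL^2(H)$, equation (\ref{forced}) has a unique solution $u=u_{\Phi,f}$. For $r\ge2$ and every stopping time $\sigma$,
\begin{multline}\label{apriori}
\E([u]_{\sigma,T}^r\,|\,\cF_\sigma)\le C(1+\|u(\sigma)\|^r)\\
+C\,\E\Big(\Big(\int_\sigma^T\big(\|F(t,0,\Phi)\|_{V'}^2+\|f\|^2\big)dt\Big)^{r/2}\Big|\,\cF_\sigma\Big).
\end{multline}
If $\tilde u=u_{\tilde\Phi,\tilde f}$ and $e(t)=\exp(-\frac12\int_0^t\rho(u)\,ds)$, then
\begin{equation}\label{stab}
\E[e(\tilde u-u)]_{0,\sigma}^r\le C\,\E\Big(\int_0^\sigma\big(\|\tilde\Phi-\Phi\|_{\cO}^2+\|\tilde f-f\|^2\big)dt\Big)^{r/2}.
\end{equation}
\end{theorem}
\begin{proof}
Both estimates follow from Lemma \ref{basic} and {\bf A1}--{\bf A3}; for the first one, take $w=0$ in {\bf A1}. The second gives uniqueness, also up to a stopping time.

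Suppose that $\Phi$ and $f$ are bounded. The coefficients are then hemicontinuous, locally monotone and coercive, the diffusion has linear growth, and $\|F+f\|_{V'}^2+\rho(v)\le C(1+\|v\|_V^2)(1+\|v\|^{\beta+2})$. Under these conditions a solution exists by \cite[Theorem 1.1]{LR}.

In general, let $u_j$ be the solution for $\Phi_j=\Phi\one_{\{\|\Phi\|_{\cO}\le j\}}$ and $f_j=f\one_{\{\|f\|\le j\}}$. By (\ref{apriori}), the variables $[u_j]$ and $\int_0^T\rho(u_j)\,dt$ are bounded in probability. By (\ref{stab}), there is $u$ with $[u_j-u]\to0$ in probability. Condition {\bf A2} bounds $\int_0^T\|F(t,u_j,\Phi_j)-F(t,u,\Phi)\|_{V'}^2dt$ by
$$C(1+[u]+[u_j])^{\beta+2}[u_j-u]^2+C\int_0^T\|\Phi_j-\Phi\|_{\cO}^2\,dt .$$
Together with {\bf A3}, this allows us to pass to the limit in the equation.
\end{proof}

\section{Formulation of the Control Problem and Estimates}
Let $\cO_1\subset\cO$ be nonempty and convex. The set $\cU$ of admissible controls consists of the $\Phi\in\LL^2(\cO)$ with values in $\cO_1$. Define
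\begin{equation}\label{cost}
\cJ(\Phi,f)=\E\Big(\int_0^T\cL(t,u_{\Phi,f}(t),\Phi(t))\,dt+\cK(u_{\Phi,f}(T))\Big),
\end{equation}
and write $u_\Phi=u_{\Phi,0}$, $\cJ(\Phi)=\cJ(\Phi,0)$. A control is \emph{optimal} if it minimizes $\cJ(\Phi)$ over $\cU$. The function $\cL:\TT\times\Omega\times V\times\cO\to[0,\infty)$ is progressively measurable in $(t,\omega)$, and $\cK:\Omega\times H\to[0,\infty)$ is $\cF_T$-measurable in $\omega$. We assume the following.
\begin{enumerate}
\item[{\bf H1})] $\cL$ and $\cK$ are G\^ateaux differentiable in $(v,\varphi)$ and in $v$ respectively, $\cL(t,0,0)+\cK(0)\le K$, and
\begin{gather*}
\|\cL_u(t,v,\varphi)\|_{V'}\le K(1+\|v\|_V),\qquad\|\cK'(v)\|\le K(1+\|v\|),\\
\|\cL_\Phi(t,v,\varphi)\|_{\cO}\le K(1+\|v\|_V+\|\varphi\|_{\cO}).
\end{gather*}
\item[{\bf H2})] One of the following holds for all $t,\omega,v$ and all $\varphi\in\cO_1$:
\begin{enumerate}
\item[(a)] $\|F(t,0,\varphi)\|_{V'}\le K$;
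\item[(b)] $F(t,0,\varphi)-F(t,0,0)$ lies in $H$, with norm at most $K\|\varphi\|_{\cO}$, and $\|\varphi\|_{\cO}^2\le K(1+\cL(t,v,\varphi))$.
\end{enumerate}
\end{enumerate}
Alternative (a) is the situation of \cite{CT}, and it holds whenever $\cO_1$ is bounded. Alternative (b) is that of an additive control with quadratic cost. Conditions {\bf A1}--{\bf A3}, {\bf H1} and {\bf H2} are in force from now on. The cost is finite by (\ref{apriori}).

A \emph{weight} is a nondecreasing function $\gamma:[1,\infty)\to[0,\infty)$ such that $\gamma(s)/s\to0$ as $s\to\infty$. It defines the Hilbert space
$$Y=D(e^{\gamma(\Lambda)}),\qquad\|h\|_Y=\|e^{\gamma(\Lambda)}h\| .$$

\begin{definition}\label{calm}
An optimal control $\Ps$ is \emph{calm} if there are a weight $\gamma$, an exponent $r\in[2,\infty)$ and $\kappa,\delta>0$ such that
$$\cJ(\Phi,f)\ge\cJ(\Ps)-\kappa\|f\|_{r,Y}$$
for all $\Phi\in\cU$ and $f\in\LL^r(Y)$ with $\|\Phi-\Ps\|_{2,\cO}+\|f\|_{r,Y}\le\delta$.
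\end{definition}

Fix an optimal control $\Ps$, its state $\us$, and a weight $\gamma$. Calmness will not be used before Section 5. Derivatives written without arguments are evaluated at $(t,\us(t),\Ps(t))$.

We first define the energy levels. Let $b=0$ in case (a) of {\bf H2}, and $b=\|\Ps\|_{\cO}$ in case (b). By It\^o's formula, {\bf A1} with $w=0$, {\bf A3} and {\bf H2}, there is $C_0$ such that
\begin{equation}\label{energy}
1+\|\us(t)\|^2+\frac\theta2\int_0^t\|\us\|_V^2\,ds\le\cE(t),
\end{equation}
where
\begin{gather*}
\cE(t)=1+\|u_0\|^2+C_0\int_0^t(1+\|\us\|^2+b\|\us\|)\,ds+M(t),\\
M(t)=2\int_0^t(\us,\Xi(s,\us,\Ps)\,dW).
\end{gather*}
Put $l_0=\cE(0)$ and, for $k\ge0$,
$$d_k=\min\Big\{1,\ \frac1{k+1}+\big(2^{-k}\gamma(2^{k+1})\big)^{1/2}\Big\},\qquad l_{k+1}=(1+d_k)l_k .$$
Since $d_k\ge1/(k+1)$ and $d_k\to0$, we have $l_k\to\infty$ and $\log l_k=o(k)$. Consequently
\begin{equation}\label{scales}
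k+\gamma(2^{k+1})+l_{k+2}^{1+\beta/2}=o(2^kd_k)\qquad(k\to\infty).
\end{equation}
Let $\tau_k=\inf\{t:\cE(t)\ge l_k\}\wedge T$. As $\cE$ is continuous, almost surely $\tau_k=T$ for all large $k$. By (\ref{energy}),
\begin{equation}\label{rho}
[\us]_{0,\tau_k}^2\le Cl_k,\qquad\int_0^{\tau_k}\rho(\us)\,dt\le Cl_k^{1+\beta/2}.
\end{equation}

The next lemma shows that levels are rarely crossed quickly.

\begin{lemma}\label{cross}
Let
$$X_k=\exp\big(-\tfrac\theta44^k(\tau_{k+1}-\tau_k)\big)\one_{\{\tau_{k+1}<T\}}.$$
There are $c,C>0$, independent of $k$, such that $\E(X_k\,|\,\cF_{\tau_k})\le C\exp(-c\,2^kd_k)$.
\end{lemma}
\begin{proof}
We claim that, for every stopping time $\sigma$,
\begin{equation}\label{bmo}
\E\Big(\int_\sigma^Tb^2\,dt\,\Big|\,\cF_\sigma\Big)\le C(1+\|\us(\sigma)\|^2).
\end{equation}
Only case (b) needs a proof. Fix $\varphi_0\in\cO_1$ and let $S\in\cF_\sigma$. Let $\Phi$ equal $\varphi_0$ when $\omega\in S$ and $t>\sigma$, and let it equal $\Ps$ otherwise. By (\ref{stab}), $u_\Phi=\us$ up to time $\sigma$ on $S$, and on all of $\TT$ outside $S$. Cancel the common terms in $\cJ(\Ps)\le\cJ(\Phi)$ and use $\cK\ge0$, {\bf H1} and (\ref{apriori}). This gives
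$$\E\Big(\one_S\int_\sigma^T\cL(t,\us,\Ps)\,dt\Big)\le C\,\E\big(\one_S(1+[u_\Phi]^2_{\sigma,T})\big)\le C\,\E\big(\one_S(1+\|\us(\sigma)\|^2)\big).$$
The coercivity in (b) now gives (\ref{bmo}).

Put $b_k=l_k^{-1/2}b\,\one_{[0,\tau_{k+1}]}$. By (\ref{bmo}), (\ref{energy}) and $l_{k+1}\le2l_k$, we have $\E(\int_\sigma^Tb_k^2\,dt\,|\,\cF_\sigma)\le C_1$ for all $\sigma$ and $k$. The energy inequality for increasing processes (Khasminskii's lemma, see \cite[Chapter VI]{DM}) then bounds the $j$-th conditional moment of $\int_\sigma^Tb_k^2\,dt$ by $j!\,C_1^j$. With $\delta_0=1/(2C_1)$ we obtain
\begin{equation}\label{khas}
\E\Big(\exp\Big(\delta_0\int_{\tau_k}^Tb_k^2\,dt\Big)\Big|\,\cF_{\tau_k}\Big)\le2 .
\end{equation}

Let $\Delta=\tau_{k+1}-\tau_k$ and $N(t)=l_k^{-1}(M(t\wedge\tau_{k+1})-M(t\wedge\tau_k))$. By {\bf A3} and (\ref{energy}), $\langle N\rangle_T\le C\Delta$. On $\{\tau_{k+1}<T\}$,
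$$d_k=\frac{\cE(\tau_{k+1})-\cE(\tau_k)}{l_k}\le C\int_{\tau_k}^{\tau_{k+1}}(1+b_k)\,dt+N(T).$$
Multiply by $x>0$ and apply Young's inequality. On the same event,
$$xd_k\le T+C_2x^2\Delta+\frac{\delta_0}2\int_{\tau_k}^Tb_k^2\,dt+\big(xN(T)-x^2\langle N\rangle_T\big),$$
with $C_2$ independent of $k$ and $x$. Take $x=c\,2^k$, where $C_2c^2=\theta/4$. Then
$$X_k\le e^{T-xd_k}\exp\Big(\frac{\delta_0}2\int_{\tau_k}^Tb_k^2\,dt\Big)\exp\big(xN(T)-x^2\langle N\rangle_T\big).$$
The process $\exp(2xN-2x^2\langle N\rangle)$ is a supermartingale that equals $1$ at time $\tau_k$. The conditional Cauchy--Schwarz inequality and (\ref{khas}) give the result.
\end{proof}

We now define a feedback that is switched on at time $\tau_n$. Let
$$s_n(t)=\sum_{k\ge n}2^k\one_{[\tau_k,\tau_{k+1})}(t),\qquad D_n(t)=\tfrac\theta4\,s_n(t)^2\,\Pi_{s_n(t)} .$$
Almost surely the sum has finitely many nonzero terms. Since $\|v\|_V\ge s\|v-\Pi_sv\|$,
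\begin{equation}\label{damp}
\tfrac\theta2\|v\|_V^2+2(D_nv,v)\ge\tfrac\theta2s_n^2\|v\|^2,\qquad v\in V.
\end{equation}

\begin{proposition}\label{feedback}
Let $dy=(\alpha-D_ny)\,dt+\zeta\,dW$ be an It\^o process such that
$$2\langle\alpha,y\rangle\le-\tfrac{3\theta}4\|y\|_V^2+\rho(\us)\|y\|^2+\chi^2,\qquad\|\zeta\|_2\le K\|y\|+\chi,$$
where $r\ge2$ and $\chi\in\LL^r(\mathbb R)$ is nonnegative and vanishes after $\tau_n$. Then
\begin{gather}
\E[y]_{0,\tau_n}^r\le C_{n,r}\big(\|y(0)\|^r+\|\chi\|_{r,\mathbb R}^r\big),\label{before}\\
\E\Big([y]_{\tau_n,T}^r+\sup_{t\in\TT}\|D_ny\|_Y^r\,\Big|\,\cF_{\tau_n}\Big)\le C_{n,r}\|y(\tau_n)\|^r.\label{after}
\end{gather}
\end{proposition}
\begin{proof}
By (\ref{damp}), Lemma \ref{basic} applies with $a=\rho(\us)-\frac\theta2s_n^2$. Together with (\ref{rho}), it gives (\ref{before}).

For $t\ge\tau_n$ let $e(t)=\exp(-\frac12\int_{\tau_n}^ta\,ds)$, and put
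$$\Gamma=\sup_{\tau_n\le t\le T}e(t)^{-1}\big(1+\|D_n(t)\|_{L(H,Y)}\big).$$
The expression under the supremum is at most $C_n$ on $[\tau_n,\tau_{n+1})$. If $k\ge n$ and $\tau_{k+1}\le t<\tau_{k+2}$, then $\tau_{k+1}<T$. Keeping only the damping accumulated on $[\tau_k,\tau_{k+1})$, we bound the expression by $c_kX_k$, where
$$c_k=C\,4^{k}\exp\big(\gamma(2^{k+1})+Cl_{k+2}^{1+\beta/2}\big).$$
The point $t=T$ is covered by the continuity of $e$. Since $X_k^r\le X_k$, Lemma \ref{cross} and (\ref{scales}) give, for every $r\ge1$,
$$\E(\Gamma^r\,|\,\cF_{\tau_n})\le C_n^r+C\sum_{k\ge n}c_k^r\exp(-c\,2^kd_k)<\infty .$$
Finally, $[y]_{\tau_n,T}$ and $\sup_t\|D_ny\|_Y$ are both at most $\Gamma\,[ey]_{\tau_n,T}$. The conditional Cauchy--Schwarz inequality and Lemma \ref{basic} with exponent $2r$ give (\ref{after}).
\end{proof}

Consider the linear equation
\begin{equation}\label{lin}
dy=(F_uy-D_ny+h)\,dt+(\Xi_uy+g)\,dW,\qquad y(0)=y_0 .
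\end{equation}

\begin{theorem}\label{linear}
Let $r\ge2$ and $y_0\in H$, and let $h\in\LL^r(V')$ and $g\in\LL^r(L_2)$ vanish after $\tau_n$. Then (\ref{lin}) has a unique solution. It satisfies (\ref{before}) and (\ref{after}) with $\chi=C(\|h\|_{V'}+\|g\|_2)$.
\end{theorem}
\begin{proof}
Differentiating {\bf A1} gives $2\langle F_uv,v\rangle\le-\theta\|v\|_V^2+\rho(\us)\|v\|^2$. The estimates therefore follow from Proposition \ref{feedback}, and uniqueness up to any stopping time follows from Lemma \ref{basic}. It remains to solve the equation up to each $\tau_k$.

For $1\le j\le\infty$, let $A_j=F_u-D_n$ on $\{t<\tau_k,\ \|\us(t)\|_V\le j\}$ and $A_j=-\theta\Lambda^2$ elsewhere. For finite $j$ these operators are uniformly bounded and coercive. By \cite{KR}, equation (\ref{lin}) with $A_j$ in place of $F_u-D_n$ has a solution $y_j$. Lemma \ref{basic} and (\ref{rho}) bound $\E[y_j]^2$ uniformly in $j$. By {\bf A2} and (\ref{rho}), $\int_0^T\|A_jy_j\|_{V'}^2\,dt\le C_k[y_j]^2$.

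Along a subsequence, $y_j$ converges weakly in $\LL^2(V)$ to some $y$, and $A_jy_j$ converges weakly in $\LL^2(V')$. For $v\in V$, dominated convergence gives $A_j^*v\to A_\infty^*v$ in $\LL^2(V')$. Testing with $v$ times a bounded real process identifies the second weak limit as $A_\infty y$. Passing to the limit in the equation, we find that a version of $y$ is an It\^o process solving (\ref{lin}) on $[0,\tau_k]$.
\end{proof}

\section{The Adjoint Equation}
For $p\in V$ and $q\in L_2$, the Hamiltonian is
$$\cH(t,v,\varphi,p,q)=\cL(t,v,\varphi)+\langle F(t,v,\varphi),p\rangle+\langle\Xi(t,v,\varphi),q\rangle_2 .$$
Along the optimal pair its derivatives are
$$\nabla_u\cH(p,q)=\cL_u+F_u^*p+\Xi_u^*q,\qquad\nabla_\Phi\cH(p,q)=\cL_\Phi+F_\Phi^*p+\Xi_\Phi^*q .$$
The adjoint equation is
\begin{equation}\label{adj}
-dp=\nabla_u\cH(p,q)\,dt-q\,dW,\qquad p(T)=\cK'(\us(T)).
\end{equation}

\begin{definition}
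A \emph{solution} of (\ref{adj}) is a pair of processes such that, almost surely, $p\in C(\TT;H)\cap L^2(\TT;V)$, $q\in L^2(\TT;L_2)$, and the integrated equation holds in $V'$ for all $t\in\TT$.
\end{definition}

The terminal value alone need not determine a solution in this class. We therefore solve the equation on $[0,\tau_n]$ with an arbitrary terminal value. Optimality will select that value in Section 5.

\begin{proposition}\label{local}
Let $r\ge2$, $\tau=\tau_n$ and $\xi\in L^{r'}(\Omega,\cF_\tau;H)$. There is a pair $(p,q)\in\LL^{r'}(V)\times\LL^{r'}(L_2)$ such that, on $[0,\tau]$, the process $p$ is continuous in $H$ and
$$-dp=\nabla_u\cH(p,q)\,dt-q\,dW,\qquad p(\tau)=\xi .$$
Moreover, every solution $y$ given by Theorem \ref{linear} satisfies
\begin{equation}\label{dual}
\E\Big((\xi,y(\tau))+\int_0^\tau\langle\cL_u,y\rangle\,dt\Big)=(p(0),y_0)+\E\int_0^\tau\big(\langle h,p\rangle+\langle g,q\rangle_2\big)dt .
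\end{equation}
\end{proposition}
\begin{proof}
By (\ref{before}), the left side of (\ref{dual}) is a bounded linear functional of $(y_0,h,g)$. It is represented by some $p_0\in H$, $p\in\LL^{r'}(V)$ and $q\in\LL^{r'}(L_2)$, so (\ref{dual}) holds with $p_0$ in place of $p(0)$. Put $\cG=\nabla_u\cH(p,q)$. By {\bf A2} and (\ref{rho}), $\int_0^\tau\|\cG\|_{V'}\,dt\in L^{r'}(\Omega)$.

\emph{The equation.} Fix $v\in V$. Let
$$\mu(t)=\mu_0+\int_0^t\alpha\,ds+\int_0^t(\zeta,dW)_U,$$
where $\mu_0\in\mathbb R$, and $\alpha$, $\zeta$ are bounded processes with values in $\mathbb R$ and $U$ that vanish after $\tau$. On $[0,\tau]$ the process $y=\mu v$ solves (\ref{lin}) with
$$y_0=\mu_0v,\qquad h=\alpha v-\mu F_uv,\qquad g=(\zeta,\cdot)_U\,v-\mu\,\Xi_uv .$$
Extended by zero after $\tau$, these data belong to the required spaces, by (\ref{rho}) and because $\sup|\mu|$ has all moments. The representation gives
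\begin{equation}\label{test}
\E\Big(\mu(\tau)(\xi,v)+\int_0^\tau\mu\langle\cG,v\rangle dt\Big)=\mu_0(p_0,v)+\E\int_0^\tau\big(\alpha\,(p,v)+(\zeta,q^*v)_U\big)dt .
\end{equation}
By martingale representation there are $x_0\in\mathbb R$ and $z\in\LL^{r'}(U)$ such that
$$(\xi,v)+\int_0^\tau\langle\cG,v\rangle\,dt=x_0+\int_0^\tau(z,dW)_U .$$
Set $x(t)=x_0-\int_0^t\langle\cG,v\rangle\,ds+\int_0^t(z,dW)_U$ for $t\le\tau$, and apply It\^o's formula to $\mu x$. The stochastic integrals have mean zero because $r'>1$. Hence the left side of (\ref{test}) also equals $\mu_0x_0+\E\int_0^\tau(\alpha x+(\zeta,z)_U)\,dt$.

Since $\mu_0,\alpha,\zeta$ are arbitrary, $x_0=(p_0,v)$, and $x=(p,v)$ and $z=q^*v$ almost everywhere on $[0,\tau]$. Let $v$ run through a countable dense set. We find that $p$ has the version $p(t)=p_0-\int_0^t\cG\,ds+\int_0^tq\,dW$ on $[0,\tau]$, and that $p(\tau)=\xi$.

\emph{Continuity in $H$.} Let $\lambda(t)=\|\us(t)\|_V$ and $\cG_2=\one_{[0,\tau]}\Pi_{\lambda}F_u^*p$. We have $\|\Pi_\lambda v\|_V\le\lambda\|v\|$ and $\lambda\|v-\Pi_\lambda v\|\le\|v\|_V$. Thus {\bf A2} gives, on $[0,\tau]$,
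$$\|\cG_2\|\le C_n\lambda\|p\|_V,\qquad\|F_u^*p-\cG_2\|_{V'}\le C_n\|p\|_V .$$
Almost surely, therefore, $\cG_2\in L^1(\TT;H)$ and $\cG-\cG_2\in L^2(0,\tau;V')$. The pathwise solution of $w'=-\Lambda^2w+\cG_2$, $w(0)=0$, is adapted and lies in $C(\TT;H)\cap L^2(\TT;V)$. Continue $p$ after $\tau$ by $e^{-(t-\tau)\Lambda^2}\xi$. Then $p+w$ is an It\^o process, so it is continuous in $H$, and so is $p$.
\end{proof}

\section{A stochastic maximum principle}
A \emph{variation of level $n$} is a pair of processes $(\Psi,h)$, both vanishing after $\tau_n$, such that $\Psi$ is bounded in $\cO$, $\Ps+\ep\Psi\in\cU$ for small $\ep>0$, and $h\in\LL^r(Y)$ for every finite $r\ge2$. Its \emph{response} $y$ is the solution of (\ref{lin}) with data $(0,\,h+F_\Phi\Psi,\,\Xi_\Phi\Psi)$. Its \emph{force} is $f=h-D_ny$. We put
$$\ell(y,\Psi)=\E\Big(\int_0^T\big(\langle\cL_u,y\rangle+(\cL_\Phi,\Psi)_{\cO}\big)dt+(\cK'(\us(T)),y(T))\Big).$$

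\begin{lemma}\label{derivative}
For every variation there are processes $f_\ep$ such that, as $\ep\downarrow0$, $f_\ep\to f$ in $\LL^r(Y)$ for every finite $r\ge2$, and
$$\cJ(\Ps+\ep\Psi,\ep f_\ep)=\cJ(\Ps)+\ep\,\ell(y,\Psi)+o(\ep).$$
\end{lemma}
\begin{proof}
Let $0<\ep\le1$ and $\Phi_\ep=\Ps+\ep\Psi$. Consider
$$du_\ep=\big(F(t,u_\ep,\Phi_\ep)+\ep h-D_n(u_\ep-\us)\big)dt+\Xi(t,u_\ep,\Phi_\ep)\,dW,\qquad u_\ep(0)=u_0 .$$
If $D_n$ is replaced by $\one_{[0,\tau_k)}D_n$, Theorem \ref{wp} solves this equation, because subtracting a bounded nonnegative operator from $F$ preserves {\bf A1} and {\bf A2}. By local uniqueness these solutions fit together as $k\to\infty$ and define $u_\ep$.

The process $y_\ep=(u_\ep-\us)/\ep$ satisfies
$$dy_\ep=(F^\ep(y_\ep)+h-D_ny_\ep)\,dt+\Xi^\ep(y_\ep)\,dW,$$
where $F^\ep(v)=\ep^{-1}(F(t,\us+\ep v,\Phi_\ep)-F(t,\us,\Ps))$ and $\Xi^\ep$ is defined in the same way. By {\bf A1} and {\bf A2},
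$$2\langle F^\ep(v),v\rangle\le-\theta\|v\|_V^2+\rho(\us)\|v\|^2+2K\|\Psi\|_{\cO}\|v\|_V .$$
Proposition \ref{feedback} thus applies with $\chi=C(\|\Psi\|_{\cO}+\|h\|)$, and
\begin{equation}\label{unif}
\sup_{0<\ep\le1}\E\Big([y_\ep]^r+\sup_t\|D_ny_\ep\|_Y^r\Big)<\infty\qquad\text{for all }r\ge2 .
\end{equation}
The same bound holds for $y$. Put $f_\ep=h-D_ny_\ep$. By uniqueness, $u_\ep=u_{\Phi_\ep,\ep f_\ep}$.

Let $w_\ep=y_\ep-y$. Its drift is $F^\ep(y_\ep)-F^\ep(y)-D_nw_\ep+R_\ep$ and its diffusion is $\Xi^\ep(y_\ep)-\Xi^\ep(y)+S_\ep$, where
$$R_\ep=F^\ep(y)-F_uy-F_\Phi\Psi,\qquad S_\ep=\Xi^\ep(y)-\Xi_uy-\Xi_\Phi\Psi .$$
Lemma \ref{basic} applies to $w_\ep$ with $a=\rho(\us+\ep y)$ and $\chi_\ep=C(\|R_\ep\|_{V'}+\|S_\ep\|_2)$. By G\^ateaux differentiability, $\chi_\ep\to0$ almost everywhere. By {\bf A2}, {\bf A3} and the mean value inequality,
$$\chi_\ep\le\bar\chi:=C\|\Psi\|_{\cO}+C(1+\|\us\|+\|y\|)^{1+\beta/2}(\|\us\|_V+\|y\|_V),$$
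and $\bar\chi$ has square integrable paths. Let $\sigma_j=\inf\{t:\int_0^t\bar\chi^2ds\ge j\}\wedge T$. Dominated convergence gives $\E[e_\ep w_\ep]_{0,\sigma_j}^2\to0$, where $e_\ep$ is the exponential factor of Lemma \ref{basic}. Now $e_\ep\ge\exp(-C(1+[\us]+[y])^{\beta+2})$ for all $\ep$, and almost surely $\sigma_j=T$ for large $j$. Hence $[w_\ep]\to0$ in probability.

Since $\sup_t\|D_n(t)\|_{L(H,Y)}$ is almost surely finite, also $\sup_t\|D_nw_\ep\|_Y\to0$ in probability. By (\ref{unif}), both convergences hold in every $L^r(\Omega)$. In particular $f_\ep\to f$.

Finally, by {\bf H1}, replacing $u_\ep$ by $\us+\ep y$ in the cost produces an error of at most $C\ep\,\E((1+[\us]+[y]+[y_\ep])[w_\ep])=o(\ep)$. The remaining difference quotient tends to $\ell(y,\Psi)$ by dominated convergence.
\end{proof}

\begin{theorem}\label{main}
Assume {\bf A1}--{\bf A3}, {\bf H1} and {\bf H2}, and let $\Ps$ be a calm optimal control. Then the adjoint equation (\ref{adj}) has a solution $(p,q)$ such that, for almost every $(t,\omega)$,
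\begin{equation}\label{VI}
\big(\nabla_\Phi\cH(t,\us(t),\Ps(t),p(t),q(t)),\ \Ps(t)-\varphi\big)_{\cO}\le0\qquad\text{for all }\varphi\in\cO_1 .
\end{equation}
If $\gamma$ and $r$ are as in Definition \ref{calm}, then $\one_{[0,\tau_n]}(p,q)\in\LL^{r'}(V)\times\LL^{r'}(L_2)$ for every $n$, and $e^{-\gamma(\Lambda)}p\in\LL^{r'}(H)$.
\end{theorem}
\begin{proof}
We use the construction of Section 3 with the weight $\gamma$ of Definition \ref{calm}.

\emph{Step 1: a price for the force.} Calmness and Lemma \ref{derivative} show that every variation satisfies
\begin{equation}\label{lower}
\ell(y,\Psi)\ge-\kappa\|f\|_{r,Y}.
\end{equation}
The pairs $(f,\ell(y,\Psi))$ arising at level $n$ form a convex cone $\mathcal C_n\subset\LL^r(Y)\times\mathbb R$. A variation $(\Psi,h)$ of level $n$ has the same response and the same force as the variation $(\Psi,\,h-\one_{[\tau_n,\tau_{n+1})}D_ny)$ of level $n+1$. Hence $\mathcal C_n\subset\mathcal C_{n+1}$, and $\bigcup_n\mathcal C_n$ is a convex cone.

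By (\ref{lower}), this cone is disjoint from the open convex cone $\{(f,x):x<-\kappa\|f\|_{r,Y}\}$. Separate the two by the Hahn--Banach theorem. The open cone contains $(0,-1)$, so the coefficient of $x$ in the separating functional is nonzero. We obtain a bounded linear functional $\pi$ on $\LL^r(Y)$ such that
\begin{equation}\label{price}
\ell(y,\Psi)\ge\pi(h-D_ny)
\end{equation}
for all variations of all levels.

\emph{Step 2: the terminal value at $\tau_n$.} For a solution $y$ of (\ref{lin}) with data as in Theorem \ref{linear}, define
$$\Theta_n(y)=\pi(D_ny)+\E\Big(\one_{\{\tau_n<T\}}\Big(\int_{\tau_n}^T\langle\cL_u,y\rangle\,dt+(\cK'(\us(T)),y(T))\Big)\Big).$$
This is linear in $y$. Since $D_ny=0$ on $\{\tau_n=T\}$, estimate (\ref{after}) and {\bf H1} give
$$|\Theta_n(y)|\le C_n\big\|\one_{\{\tau_n<T\}}y(\tau_n)\big\|_{L^r(\Omega;H)} .$$
By the Hahn--Banach theorem there is $\xi_n'\in L^{r'}(\Omega,\cF_{\tau_n};H)$ such that $\Theta_n(y)=\E(\xi_n',\one_{\{\tau_n<T\}}y(\tau_n))$ for all such $y$. Set
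$$\xi_n=\one_{\{\tau_n<T\}}\xi_n'+\one_{\{\tau_n=T\}}\cK'(\us(T)),$$
and let $(p_n,q_n)$ be given by Proposition \ref{local} with this terminal value. For a variation of level $n$, identity (\ref{dual}) yields
\begin{align*}
\ell(y,\Psi)+\pi(D_ny)&=\E\Big((\xi_n,y(\tau_n))+\int_0^{\tau_n}\big(\langle\cL_u,y\rangle+(\cL_\Phi,\Psi)_{\cO}\big)dt\Big)\\
&=\E\int_0^{\tau_n}\big((p_n,h)+(\nabla_\Phi\cH(p_n,q_n),\Psi)_{\cO}\big)dt .
\end{align*}
By (\ref{price}), this is at least $\pi(h)$. Taking the variations $(0,\pm h)$ and $(\Psi,0)$, we get
\begin{equation}\label{two}
\E\int_0^{\tau_n}(p_n,h)\,dt=\pi(h),\qquad\E\int_0^{\tau_n}(\nabla_\Phi\cH(p_n,q_n),\Psi)_{\cO}\,dt\ge0 .
\end{equation}

\emph{Step 3: consistency.} The functional $\pi$ does not depend on $n$, and $Y$ is dense in $H$. The first relation in (\ref{two}) therefore gives $p_{n+1}=p_n$ on $[0,\tau_n]$. Their martingale parts then agree, so $q_{n+1}=q_n$ almost everywhere on that interval.

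Define $(p,q)=(p_n,q_n)$ on $[0,\tau_n]$. Almost surely $\tau_n=T$ for some $n$, and then $p(T)=\xi_n=\cK'(\us(T))$. Thus $(p,q)$ solves (\ref{adj}). The first relation in (\ref{two}) also bounds $\one_{[0,\tau_n]}e^{-\gamma(\Lambda)}p$ in $\LL^{r'}(H)$ uniformly in $n$. By monotone convergence, $e^{-\gamma(\Lambda)}p\in\LL^{r'}(H)$.

\emph{Step 4: the inequality.} In the second relation of (\ref{two}) take $\Psi=\one_S(\varphi-\Ps)$, where $\varphi\in\cO_1$ and $S$ is any progressively measurable subset of $\{t\le\tau_n,\ \|\Ps(t)\|_{\cO}\le j\}$. This is allowed because $\cO_1$ is convex. Since $S$, $j$ and $n$ are arbitrary, (\ref{VI}) holds almost everywhere for this $\varphi$. Using a countable dense subset of $\cO_1$ completes the proof.
\end{proof}

We next show that calmness is automatic for sufficiently rich controls.

\begin{lemma}\label{range}
Let $G$ be a bounded operator from a Hilbert space $\cO^0$ into $H$ whose range contains all analytic vectors. Then there are a weight $\gamma$ and a bounded operator $R:Y\to\cO^0$ such that $GRh=h$ for $h\in Y$.
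\end{lemma}
\begin{proof}
Let $R$ be the inverse of the restriction of $G$ to $(\ker G)^\perp$. For $a>0$ the operator $Re^{-a\Lambda}$ is closed and everywhere defined, hence bounded. The nondecreasing function $N(s)=\|R\Pi_s\|$ therefore satisfies $N(s)\le C_ae^{as}$ for every $a>0$. It follows that $\gamma(s)=\log(2s(1+N(2s)))$ is a weight.

Let $h\in Y$ and $h_k=\one_{[2^k,2^{k+1})}(\Lambda)h$ for $k\ge0$. Then
$$\|Rh_k\|_{\cO^0}\le N(2^{k+1})e^{-\gamma(2^k)}\|h\|_Y\le2^{-k-1}\|h\|_Y .$$
So $\sum_kRh_k$ converges in $(\ker G)^\perp$ to a preimage of $h$ of norm at most $\|h\|_Y$.
\end{proof}

\begin{theorem}\label{free}
Assume {\bf A1}--{\bf A3}, {\bf H1} and {\bf H2}(b). Let $\cO=\cO^0\times\cO^1$ and $\cO_1=\cO^0\times\cO^1_1$, where $\cO^1_1\subset\cO^1$ is convex and the second factor may be absent. Suppose that $\Xi$ does not depend on $\varphi^0$ and that
$$F(t,v,(\varphi^0,\varphi^1))=F_0(t,v,\varphi^1)+G\varphi^0,$$
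where $G:\cO^0\to H$ is bounded and its range contains all analytic vectors. Then every optimal control is calm, with $r=2$. For each optimal control, exactly one solution of (\ref{adj}) satisfies (\ref{VI}).
\end{theorem}
\begin{proof}
Take $\gamma$ and $R$ from Lemma \ref{range}. Let $\Phi\in\cU$ and $\|\Phi-\Ps\|_{2,\cO}+\|f\|_{2,Y}\le1$. The control $\tilde\Phi=\Phi+(Rf,0)$ is admissible, and $u_{\tilde\Phi}=u_{\Phi,f}$. By optimality and {\bf H1},
$$\cJ(\Ps)\le\cJ(\tilde\Phi)\le\cJ(\Phi,f)+C\,\E\int_0^T\big(1+\|u_{\Phi,f}\|_V+\|\Phi\|_{\cO}+\|f\|_Y\big)\|f\|_Y\,dt .$$
By (\ref{apriori}), the last term is at most $\kappa\|f\|_{2,Y}$ for a fixed $\kappa$. Hence $\Ps$ is calm and Theorem \ref{main} applies.

Since $\varphi^0$ is unconstrained, (\ref{VI}) implies $G^*p=-\cL_{\Phi^0}$ almost everywhere. The range of $G$ is dense, so $G^*$ is injective and $p$ is determined. The martingale part of $p$ determines $q$.
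\end{proof}

For general convex constraints, an exponential moment is one sufficient condition for calmness.

\begin{proposition}\label{expo}
Assume {\bf A1}--{\bf A3}, {\bf H1} and {\bf H2}(a), and let $\Ps$ be optimal. Suppose that, for some $\lambda>1/2$, the expectation $\E\exp(\lambda\int_0^T\rho(u_\Phi)\,dt)$ is bounded over the $\Phi\in\cU$ in an $\LL^2(\cO)$-neighbourhood of $\Ps$. Then $\Ps$ is calm, with $Y=H$.
\end{proposition}
\begin{proof}
Choose $r$ with $\frac1{2\lambda}+\frac2r\le1$. Let $\Phi$ lie in the neighbourhood and let $\|f\|_{r,H}\le1$. With $e(t)=\exp(-\frac12\int_0^t\rho(u_\Phi)\,ds)$, condition {\bf H1} gives
$$|\cJ(\Phi,f)-\cJ(\Phi)|\le C\,\E\Big(\big(1+[u_\Phi]+[u_{\Phi,f}]\big)\,e(T)^{-1}\,[e(u_{\Phi,f}-u_\Phi)]\Big).$$
By H\"older's inequality with exponents $r,2\lambda,r$, together with (\ref{apriori}) and (\ref{stab}), this is at most $C\|f\|_{r,H}$. Since $\cJ(\Phi)\ge\cJ(\Ps)$, the control is calm.
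\end{proof}

\section{Two examples}
We begin with the Navier--Stokes equations in a bounded domain of $\mathbb R^2$, with the no-slip condition and viscosity $\nu>0$. Let $H$ and $V$ be the usual spaces of divergence free fields, with $\|v\|_V^2=\|v\|^2+\|\nabla v\|^2$. Let $A$ be the Stokes operator, so that $\Lambda^2=I+A$, and let $\langle B(v,w),z\rangle=\int(v\cdot\nabla)w\cdot z$. For a fixed $m\ge0$ and controls in $\LL^2(H)$, consider
\begin{gather*}
du=(-\nu Au-B(u,u)+\Lambda^{-m}\Phi)\,dt+\Xi(u)\,dW,\qquad u(0)=u_0\in H,\\
\cJ(\Phi)=\frac12\,\E\Big(\int_0^T\big(\|u-u_d\|^2+\|\Phi\|^2\big)dt+\|u(T)-u_T\|^2\Big),
\end{gather*}
where $u_d\in L^\infty(\TT;H)$ and $u_T\in H$.

\begin{corollary}\label{NS}
Let $\Xi:H\to L_2$ be Lipschitz and G\^ateaux differentiable. For all $\nu>0$ and $T>0$, every optimal control has the form $\Ps=-\Lambda^{-m}p$, where $(p,q)$ solves
\begin{gather*}
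-dp=\big(-\nu Ap-B'(\us)^*p+\Xi'(\us)^*q+\us-u_d\big)dt-q\,dW,\\
p(T)=\us(T)-u_T,
\end{gather*}
and $B'(v)w=B(v,w)+B(w,v)$. In particular, $\Ps$ has a version with continuous paths in $D(\Lambda^m)$.
\end{corollary}
\begin{proof}
We use $\langle B(v,z),z\rangle=0$ and Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le C\|v\|\|v\|_V$. With $z=v-w$,
$$|\langle B(v,v)-B(w,w),z\rangle|=|\langle B(z,w),z\rangle|\le C\|z\|\|z\|_V\|w\|_V .$$
This gives {\bf A1} with $\theta=\nu$ and $\rho(w)=2\nu+C\nu^{-1}\|w\|_V^2$. Condition {\bf A2} follows from
$$\|B'(v)w\|_{V'}^2\le C\|v\|_{L^4}^2\|w\|_{L^4}^2\le C\|v\|\big(\|w\|_V^2+\|v\|_V^2\|w\|^2\big).$$
Conditions {\bf A3}, {\bf H1} and {\bf H2}(b) are immediate, and $D(\Lambda^m)$ contains the analytic vectors. Apply Theorem \ref{free}.
\end{proof}

The second example concerns the range condition. The Gevrey class of order $s>0$ is $\bigcup_{a>0}D(\exp(a\Lambda^{1/s}))$; order one gives the analytic vectors. The construction uses rare excursions of the noise to amplify very small perturbations. A related mechanism underlies the loss of regularity found in \cite{HHJ}.

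\begin{proposition}\label{counter}
There is a problem satisfying {\bf A1}--{\bf A3}, {\bf H1} and {\bf H2}(b), with $\cO_1=\cO=H$, uncontrolled noise and
$$F(v,\varphi)=F_0(v)+G\varphi,\qquad G=\exp(-\Lambda\log^2\Lambda),$$
which has a unique optimal control, but for which no solution of (\ref{adj}) satisfies (\ref{VI}). The range of $G$ contains every Gevrey class of order less than one.
\end{proposition}
\begin{proof}
Let $H=\ell^2$ with basis $(e_k)_{k\ge1}$, let $\Lambda e_k=ke_k$, and put $g_k=\exp(-k\log^2k)$. The assertion about the range holds because $k\log^2k=o(k^{1/s})$ for $s<1$. Write $u=(x,z,y)$ with $y=(y_k)_{k\ge3}$. Take $T=3$, $u_0=0$ and a real Wiener process $W$, and consider
\begin{align*}
dx&=\Phi_1\,dt,\\
dz&=(z/2+g_2\Phi_2)\,dt+\sqrt{1+z^2}\,dW,\\
dy_k&=(a_ky_k+k^{-1}\sin^2x+g_k\Phi_k)\,dt,\qquad a_k=\frac{z^2}{1+\|y\|^2}-k^2 .
\end{align*}
Let $S=\inf\{t:|W(t)|\ge1\}\wedge1$. Take $\cK=0$ and
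$$\cL(t,u,\varphi)=\|\varphi\|^2+\|y\|^2+\eta\,(1+\one_{\{t\le S\}}\sin x),$$
with $\eta>0$ to be chosen.

\emph{The assumptions.} The map $\psi(y)=y/(1+\|y\|^2)$ is $1$-Lipschitz, and
$$|(\psi(y),y-\bar y)|\le\min\{1+\|\bar y\|,\ \|y-\bar y\|\}.$$
Writing $z^2-\bar z^2=(z-\bar z)^2+2\bar z(z-\bar z)$, we bound $(z^2\psi(y)-\bar z^2\psi(\bar y),y-\bar y)$ by
$$(1+\|\bar y\|)(z-\bar z)^2+2|\bar z||z-\bar z|\|y-\bar y\|+\bar z^2\|y-\bar y\|^2 .$$
Apart from $z^2\psi(y)$ and $-\Lambda^2u$, the drift is Lipschitz in $H$. Hence {\bf A1} holds with $\rho(w)=C(1+\|w\|^2)$. The derivative of $z^2\psi(y)$ has norm at most $C(1+\|u\|^2)$, which gives {\bf A2}. The other conditions are clear.

\emph{Optimality of the zero control.} For an arbitrary control put
$$Q=\int_0^3(\|\Phi\|^2+\|y\|^2)\,dt,\qquad I=\int_0^S\sin^2x\,dt\le1 .$$
The zero control gives $x=0$ and $y=0$. Therefore $\cJ(\Phi)-\cJ(0)\ge\E Q-\eta\,\E\sqrt I$. We shall prove that
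\begin{equation}\label{gain}
\E\sqrt I\le C_3\,\E Q
\end{equation}
with an absolute constant $C_3$. For $\eta=1/(2C_3)$, the zero control is then the unique optimal control.

Let $k\ge k_0$, where $k_0$ is a large absolute constant. Put $N=\lceil k/\log k\rceil$, $\delta=1/N$ and $t_j=j\delta$. For $1\le j\le N$ define
\begin{align*}
A_j&=\Big\{\int_{t_{j-1}\wedge S}^{t_j\wedge S}\sin^2x\,dt\ge\delta\sqrt{g_k}\Big\}\in\cF_{t_j},\\
B_j&=\{|W(t)|\ge3+\log k\ \text{ for all }t\in[t_j+\delta,3]\}.
\end{align*}
The event $B_j$ occurs if the increment of $W$ on $[t_j,t_j+\delta]$ has the sign of $W(t_j)$ and size at least $4+\log k$, and $W$ afterwards stays within distance $1$ of $W(t_j+\delta)$. The Gaussian lower bound gives
\begin{equation}\label{exc}
\PP(B_j\,|\,\cF_{t_j})\ge e^{-Ck\log k}.
\end{equation}

We claim that $Q\ge\delta$ on $A_j\cap B_j$. Suppose instead that $Q<\delta$ at a point of this event. Then $\int_0^3\|\Phi\|\,dt\le1$. It\^o's formula gives
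$$d\,\mathrm{arsinh}\,z=dW+g_2\Phi_2(1+z^2)^{-1/2}dt,$$
so $|\mathrm{arsinh}\,z-W|\le1$ on $[0,3]$. Let $\vartheta=t_j\wedge S$; on $A_j$ we have $\vartheta>t_{j-1}$. On $[0,\vartheta]$ we have $|z|\le\sinh2<4$, and hence $-k^2\le a_k\le0$. Variation of constants gives
$$y_k(\vartheta)\ge k^{-1}e^{-k^2\delta}\delta\sqrt{g_k}-g_k .$$
For $t\ge t_j+\delta$ we have $|z|\ge\sinh(2+\log k)\ge2k$. Also, $\|y\|>1$ on a set of times of measure less than $\delta$. Thus $a_k\ge k^2$ on $[\vartheta,3]$ outside a set of measure at most $3\delta$, while $a_k\ge-k^2$ everywhere. For $t\in[2,3]$ it follows that
$$y_k(t)\ge\exp\Big(\int_\vartheta^ta_k\,ds\Big)\big(y_k(\vartheta)-e^{3k^2\delta}g_k\big),\qquad\int_\vartheta^ta_k\,ds\ge(1-6\delta)k^2 .$$
Since $k^2\delta\le k\log k=o(k\log^2k)$, for large $k$ the difference in parentheses is at least $g_k$ and the exponential is at least $1/g_k$. Hence $y_k\ge1$ on $[2,3]$ and $Q\ge1$. This contradiction proves the claim.

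By the claim and (\ref{exc}), $\PP(A_j)\le Ne^{Ck\log k}\,\E Q$. If $I\ge\sqrt{g_k}$, then some $A_j$ occurs. After enlarging $C$, we get $\PP(I\ge\sqrt{g_k})\le e^{Ck\log k}\,\E Q$. Therefore
$$\E\sqrt I\le\PP(I\ge\sqrt{g_{k_0}})+\sum_{k>k_0}g_{k-1}^{1/4}\,\PP(I\ge\sqrt{g_k})\le C_3\,\E Q,$$
which is (\ref{gain}).

\emph{Failure of the maximum principle.} Suppose that $(p,q)$ solves (\ref{adj}) and satisfies (\ref{VI}) at $\Ps=0$. Then $Gp=0$, so $p=0$. The martingale part of $p$ vanishes, so $q=0$. Equation (\ref{adj}) now forces $\cL_u=0$ almost everywhere. But $\cL_u=\eta\one_{\{t\le S\}}e_1$ along the optimal pair, and $S>0$ almost surely.
\end{proof}

By Theorem \ref{main}, the optimal control in this example is not calm. The hypothesis of calmness therefore cannot be deleted from that theorem.

\end{document}
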